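# Online Sparsifying Transform Learning: A Short Convergence Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ravishankar and Bresler proved that online learning of a square sparsifying transform converges almost surely to the set of stationary points of the expected cost. We give a shorter and more elementary proof of all their conclusions, including the rates for successive iterates and objective values. An exact identity for the transform update objective replaces the perturbation theory of the singular value decomposition. A martingale estimate for the coefficients of a quadratic polynomial replaces the Donsker and quasi-martingale theorems. The proof also needs less: singular values need not be distinct, and the almost sure results hold for every positive regularization weight.**

***Index Terms*—Sparsifying transforms, Online learning, Convergence guarantees, Majorization-minimization, Quadratic growth.**

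## I. Introduction

This paper gives a new proof of the convergence theorem of Ravishankar and Bresler [1] for the online transform learning algorithm of [2]. We first describe the earlier work and what we change, and then recall the problem and the algorithm.

### A. Background and Contributions

A matrix $W$ is a sparsifying transform for a signal $y$ if $Wy$ is close to a sparse vector. The algorithm of [2] learns such a matrix from a stream of signals. It codes each new signal with the current transform, and then refits the transform to all the signals and codes seen so far.

The analysis in [1], which is the only one we know for this algorithm, adapts the work of Mairal et al. [3] on online dictionary learning. The main obstacle is a log-determinant penalty, which makes the transform update non-convex. For the same reason, general theorems on stochastic majorization-minimization do not apply as stated. Those of [4], [5] require strongly convex surrogates. Lyu [6] relaxes this by adding a proximal term or a trust region to the algorithm. Tran et al. [7] assume, among other things, that each surrogate has a unique critical point, which fails here.

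Our proof rests on two observations.

1. The update objective at $ZW_t$, where $W_t$ is its minimizer, exceeds the minimum by a sum of two explicit non-negative terms (Lemma 2). This identity gives both the $O(1/t)$ bound on the steps and the stationarity of accumulation points. In [1], the step bound comes from the closed-form update, series expansions of matrix inverses and square roots, and perturbation bounds for singular values and vectors.
2. If each term of the online objective is replaced by its conditional mean, the result lies above the expected cost everywhere. The error in this replacement is a quadratic polynomial whose coefficients are averages of martingale differences (Lemma 3). No empirical process bound or quasi-martingale theorem is then needed.

We use no result of [1]. Beyond calculus, linear algebra, and dominated convergence, we need only the three textbook facts in Appendix A.

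Several ideas are borrowed. The overall plan comes from [3] and [1]: majorize the cost, show that the iterates move slowly, and compare gradients where the majorant touches the cost. Deducing slow movement from quadratic growth is as in [3]. Lemma 2 is a quantitative form of the uniqueness criterion in [8, Proposition 1]. Its proof uses the multiplicative perturbations familiar from source separation [9], Stein's loss [10], and the optimality condition of the orthogonal Procrustes problem [11]. Martingale estimates for the coefficients of a surrogate are standard for stochastic and online EM [12], [13].

### B. Problem Formulations

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|x\|_0$ is the number of non-zero entries of $x$. Fix a sparsity level $s$ and a weight $\lambda>0$ (called $\lambda_0$ in [1]). For $W\in\mathbb R^{n\times n}$, let
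$$v(W)=\|W\|^2-\log|\det W|,$$
with $v(W)=+\infty$ for singular $W$. Writing $v$ in terms of singular values shows that $v\ge 0$.

Given signals $y_1,\dots,y_t\in\mathbb R^n$ and the earlier codes $x_1,\dots,x_{t-1}$, the problem at time $t$ is
$$\text{(P1)}\qquad \min_{W,\,x_t}\ \frac1t\sum_{j=1}^t\Big\{\|Wy_j-x_j\|^2+\lambda\|y_j\|^2v(W)\Big\}\quad\text{s.t. }\|x_t\|_0\le s .$$
In the mini-batch problem (P2), each $y_j$ is replaced by a matrix $Y_j$ holding $M$ new signals, each $x_j$ by a matrix $X_j$ with $s$-sparse columns, and $1/t$ by $1/(tM)$.

### C. Algorithms

Let $H_s$ keep the $s$ entries of largest magnitude of a vector and set the others to zero, with ties resolved in favor of lower indices. Starting from a fixed nonsingular $W_0$, the algorithm computes
$$x_t=H_s(W_{t-1}y_t),\qquad W_t\in\arg\min_W\hat g_t(W),\tag{1}$$
where $\hat g_t$ is the objective of (P1) with $x_t$ fixed at this value. A minimizer exists and is nonsingular, because the sublevel sets of $v$ are compact sets of nonsingular matrices. We never need its closed form. The mini-batch algorithm is the same, with $H_s$ applied to each column.

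Section II sets out the notation and assumptions. Section III states the theorem, Section IV proves it, and Section V concludes.

## II. Notations and Assumptions

### A. Notations

All signals will have unit norm. Define
$$q_t(W)=\|Wy_t-x_t\|^2,\qquad \phi(y,W)=\min_{\|x\|_0\le s}\|Wy-x\|^2=\min_{|J|=n-s}\ \sum_{i\in J}(Wy)_i^2 .\tag{2}$$
The online objective and the empirical objective are
$$\hat g_t=\frac1t\sum_{j=1}^tq_j+\lambda v,\qquad g_t=\frac1t\sum_{j=1}^t\phi(y_j,\cdot)+\lambda v,\tag{3}$$
and we write $r_t=\hat g_t(W_t)$. The first minimum in (2) is attained at $x=H_s(Wy)$, so
$$q_t(W)\ge\phi(y_t,W),\quad\text{with equality at }W=W_{t-1}.\tag{4}$$
Each quadratic in the second minimum obeys the following bounds when $\|y\|=1$, and hence so does $\phi$:
$$0\le\phi(y,W)\le\|W\|^2,\qquad|\phi(y,W)-\phi(y,W')|\le(\|W\|+\|W'\|)\,\|W-W'\|.\tag{5}$$

Let $K_t=\lambda I+\frac1t\sum_{j\le t}y_jy_j^T$ and $\Theta_t=\frac1t\sum_{j\le t}y_jx_j^T$. Expanding the squares gives
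$$\hat g_t(W)=\operatorname{tr}(WK_tW^T)-2\operatorname{tr}(W\Theta_t)-\lambda\log|\det W|+\frac1t\sum_{j=1}^t\|x_j\|^2.\tag{6}$$
The smallest singular value of a matrix is denoted by $\sigma_{\min}$.

### B. Assumptions

**(A1) Signal Normalization.** $\|y_t\|=1$ for all $t$.

**(A2) Exact Computation.** $W_t$ is a global minimizer of $\hat g_t$, selected as a measurable function of $y_1,\dots,y_t$.

**(A3) Nondegeneracy.** $\liminf_{t\to\infty}\sigma_{\min}(\Theta_t)>0$.

**(A4) Random Signals.** The $y_t$ are independent copies of a random vector $y$ that has a density on the unit sphere.

Assumptions A1, A2, and A4 are those of [1], while our A3 is weaker. In [1], the singular values of $K_t^{-1/2}\Theta_t$ must be separated from zero *and from one another* by some $\hat\eta>0$ for all $t>n$. Since $K_t\succeq\lambda I$, that condition implies $\sigma_{\min}(\Theta_t)\ge\sqrt\lambda\,\hat\eta$.

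### C. Expected Transform Learning Cost

Under A4, the expected cost is
$$g=f+\lambda v,\qquad f(W)=\mathbb E_y[\phi(y,W)].\tag{7}$$
It is continuously differentiable on the nonsingular matrices (Appendix B). A stationary point of $g$ is a nonsingular $W$ with $\nabla g(W)=0$.

## III. Main Results

*Theorem 1:* Let $\lambda>0$, and let A1, A2, and A4 hold. For almost every realization that satisfies A3, the following statements are true.

(i) $\hat g_t(W_t)$, $g_t(W_t)$, and $g(W_t)$ converge to the same finite limit $g^*$.

(ii) $\{W_t\}$ is bounded, and its accumulation points are stationary points of $g$.

(iii) $g$ equals $g^*$ at every accumulation point.

(iv) The distance from $W_t$ to the set of stationary points of $g$ tends to zero, and $\nabla g(W_t)\to0$.

(v) $\hat g_{t+1}(W_{t+1})-\hat g_t(W_t)=O(1/t)$.

(vi) $\hat g_{t+1}(W_{t+1})-\hat g_{t+1}(W_t)=O(1/t^2)$.

(vii) $\|W_{t+1}-W_t\|=O(1/t)$.

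If $\lambda>1/4$, then boundedness and (v)–(vii) hold for *every* signal sequence satisfying A1–A3, without A4. In both settings, boundedness and (v) do not require A3. Neither does the almost sure convergence of $\hat g_t(W_t)$. The same results hold for the mini-batch algorithm.

The statements are numbered as in [1, Section III]. They are proved there under the standing condition $\lambda\ge2$, with $W_0$ scaled to have spectral norm at most one. Theorem 1 therefore contains the results proved in [1]. For $0<\lambda\le1/4$, which lies outside that range, we claim the rates only almost surely. As in [1], the limit $g^*$ may depend on the realization.

## IV. Proof of Convergence

Assumptions A1 and A2 are in force throughout. We establish the following, in order.

1. The iterates and their inverses are bounded.
2. The function $\hat g_t$ grows quadratically away from $W_t$, which gives (v)–(vii).
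3. The sampling noise is $O(t^{-1/4})$, which gives (i).
4. Accumulation points are stationary, which gives (ii)–(iv).

By (6), the condition $\nabla\hat g_t(W_t)=0$ reads
$$W_tK_t=\Theta_t^T+\tfrac\lambda2W_t^{-T}.\tag{8}$$
Put $S_t=W_t\Theta_t$. Multiplying (8) on the right by $W_t^T$ shows that $S_t$ is symmetric and that
$$W_tK_tW_t^T=S_t+\tfrac\lambda2I.\tag{9}$$

*Lemma 1:* Let $R=\sup_{t\ge0}\|W_t\|$. If $\lambda>1/4$, then $R<\infty$. Whenever $R<\infty$, all $W_t$ with $t\ge1$ lie in the compact set
$$\mathcal W=\{W\text{ nonsingular}:\ \|W\|\le R,\ \|W^{-1}\|\le R'\},\qquad R'=2(2+\lambda)R/\lambda .$$

*Proof:* The trace of (9) is
$$\lambda\|W_t\|^2=\frac{n\lambda}2+\frac1t\sum_{j=1}^t\Big(\langle x_j,W_ty_j\rangle-\|W_ty_j\|^2\Big).\tag{10}$$
The $j$th summand is at most $\|x_j\|^2/4\le\|W_{j-1}\|^2/4$. Hence
$$\|W_t\|^2\le\frac n2+\frac1{4\lambda}\max_{j<t}\|W_j\|^2 .$$
For $\lambda>1/4$, induction gives $R^2\le\max\{\|W_0\|^2,\ 2n\lambda/(4\lambda-1)\}$. For the second claim, (8) gives $\frac\lambda2\|W_t^{-1}\|\le\|W_tK_t\|+\|\Theta_t\|\le(1+\lambda)R+R$. ■

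This is the only use of $\lambda>1/4$. Appendix C shows that, under A4, $R<\infty$ almost surely for every $\lambda>0$. That appendix is not needed for the range of $\lambda$ treated in [1].

The next lemma is the main step. For a nonsingular $Z$ with singular values $\sigma_i$, let
$$\Phi(Z)=\|Z\|^2-n-2\log|\det Z|=\sum_{i=1}^n(\sigma_i^2-1-\log\sigma_i^2).$$
This function is smooth and non-negative, and it vanishes on orthogonal matrices.

*Lemma 2:* For every nonsingular $Z$,
$$\hat g_t(ZW_t)-\hat g_t(W_t)=\operatorname{tr}\big((Z-I)S_t(Z-I)^T\big)+\tfrac\lambda2\Phi(Z).\tag{11}$$
Moreover $S_t\succeq0$, and for every $W$,
$$\hat g_t(W)-\hat g_t(W_t)\ge\frac{\sigma_{\min}(\Theta_t)}{\|W_t\|^2\,\|W_t^{-1}\|}\,\|W-W_t\|^2.\tag{12}$$

*Proof:* By (6) and (9), up to a term independent of $Z$, the value $\hat g_t(ZW_t)$ equals
$$\operatorname{tr}(ZS_tZ^T)-2\operatorname{tr}(ZS_t)+\tfrac\lambda2\|Z\|^2-\lambda\log|\det Z| .$$
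Subtracting the value at $Z=I$ and using the symmetry of $S_t$ gives (11).

For a unit vector $w$, take the reflection $Z=I-2ww^T$. The right side of (11) is then $4w^TS_tw$. The left side is non-negative because $W_t$ is a global minimizer. Thus $S_t\succeq0$, and the right side of (11) is at least $\sigma_{\min}(S_t)\|Z-I\|^2$ for every nonsingular $Z$.

Now take $Z=WW_t^{-1}$; for singular $W$ there is nothing to prove. Since $\sigma_{\min}(S_t)\ge\sigma_{\min}(\Theta_t)/\|W_t^{-1}\|$ and $\|W-W_t\|\le\|Z-I\|\,\|W_t\|$, we obtain (12). ■

*Proposition 1:* If $R<\infty$, then (v) holds. If A3 also holds, so do (vi) and (vii).

*Proof:* On the ball $\|W\|\le R$, each $q_j$ takes values in $[0,4R^2]$ and is $4R$-Lipschitz. On this ball, the polynomial
$$D_t=\frac1{t+1}\Big(q_{t+1}-\frac1t\sum_{j=1}^tq_j\Big)$$
is therefore bounded in magnitude by $4R^2/(t+1)$ and is $8R/(t+1)$-Lipschitz. We have $\hat g_{t+1}=\hat g_t+D_t$, so the minimality of $W_t$ and $W_{t+1}$ gives
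$$D_t(W_{t+1})\le r_{t+1}-r_t\le D_t(W_t).\tag{13}$$
This proves (v).

By A3 and Lemma 1, the coefficient in (12) is at least some $\mu>0$ for all large $t$. For such $t$, (12) and (13) give
$$\mu\|W_{t+1}-W_t\|^2\le\hat g_{t+1}(W_t)-r_{t+1}\le D_t(W_t)-D_t(W_{t+1})\le\frac{8R}{t+1}\|W_{t+1}-W_t\|.$$
Comparing the two ends yields $\|W_{t+1}-W_t\|\le8R/(\mu(t+1))$, which is (vii). Inserting this bound in the last term yields (vi). ■

We now assume A4 and isolate the randomness. Let
$$\bar q_t(W)=\mathbb E_y\|Wy-H_s(W_{t-1}y)\|^2,\qquad\zeta_t=\phi(y_t,W_{t-1})-f(W_{t-1}),$$
where the expectation is over $y$ alone, and set
$$N_t=\frac1t\sum_{j=1}^t(q_j-\bar q_j),\qquad m_t=\frac1t\sum_{j=1}^t\zeta_j .$$
Since $H_s(W_{j-1}y)$ is $s$-sparse, $\bar q_j\ge f$ everywhere. Averaging over $j$ gives
$$g(W)\le\hat g_t(W)-N_t(W)\quad\text{for all }W.\tag{14}$$
Here $N_t$ is a polynomial of degree at most two in the entries of $W$. We write $\|N_t\|$ for the largest magnitude of its coefficients.

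*Lemma 3:* Let A4 hold, and put $\rho_t=1+\max_{j<t}\|W_j\|^2$. Almost surely,
$$\|N_t\|+|m_t|=o(\rho_t\,t^{-1/4}).\tag{15}$$

*Proof:* Let $\xi_t$ be either $\zeta_t$ or the coefficient of a fixed monomial in $q_t-\bar q_t$. The coefficients of $q_t$ have magnitude at most $1+\|x_t\|^2\le\rho_t$, whatever the value of $y_t$. Together with (5), this gives $|\xi_t|\le2\rho_t$.

Both $W_{t-1}$ and $\rho_t$ are determined by $y_1,\dots,y_{t-1}$, and $y_t$ is independent of these signals. Hence the variables $\xi_t/(\rho_tt^{3/4})$ are martingale differences with second moments at most $4t^{-3/2}$. Their sum converges almost surely by Fact 2. Fact 3 then gives $\sum_{j\le t}\xi_j=o(\rho_tt^{3/4})$. Dividing by $t$ proves (15), since there are only finitely many monomials. ■

For the rest of this section, fix a realization on which

- $R<\infty$,
- (15) holds, and
- $\frac1t\sum_{j\le t}\phi(y_j,W)\to f(W)$ for every $W$ with rational entries.

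Almost every realization qualifies, by Lemma 1 (or Appendix C), Lemma 3, and Fact 1. On such a realization $\rho_t$ is bounded, so $\|N_t\|+|m_t|=O(t^{-1/4})$. The remaining arguments are deterministic, and $C$ denotes a constant that may depend on the realization.

*Proposition 2:* The sequence $r_t$ has a finite limit $g^*$. Under A3, $g(W_t)$ and $g_t(W_t)$ also tend to $g^*$.

*Proof:* By the minimality of $W_{t+1}$ and the equality case of (4),
$$(t+1)r_{t+1}\le(t+1)\hat g_{t+1}(W_t)=t\,r_t+g(W_t)+\zeta_{t+1}.$$
Put $a_t=r_t-m_t$. The last display and (14) give the left and right halves of
$$(t+1)a_{t+1}-t\,a_t\ \le\ g(W_t)\ \le\ a_t+Ct^{-1/4}.\tag{16}$$
In particular, $a_{t+1}-a_t\le Ct^{-5/4}$, so the sequence $a_t+C\sum_{k\ge t}k^{-5/4}$ is non-increasing. It is bounded below because $r_t\ge0$ and $m_t\to0$. Hence $a_t$ and $r_t$ converge to a common limit $g^*$. By (16), $\limsup g(W_t)\le g^*$.

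For the reverse inequality, we assume A3 and use a classical Tauberian argument. Let $\delta>0$ and $T=\lceil(1+\delta)t\rceil$. By (vii), $\|W_k-W_t\|\le C\delta$ for $t\le k<T$, with $C$ independent of $t$ and $\delta$. The function $g$ is uniformly continuous on $\mathcal W$. Given $\epsilon>0$, we can therefore fix $\delta$ so that $g(W_k)\le g(W_t)+\epsilon$ for all such $t$ and $k$. Averaging the left half of (16) over $t\le k<T$ gives
$$g(W_t)+\epsilon\ \ge\ \frac{Ta_T-ta_t}{T-t}\ =\ a_T+\frac t{T-t}(a_T-a_t).$$
The right side tends to $g^*$, since $t/(T-t)\le1/\delta$. Thus $g(W_t)\to g^*$.

Finally, by (5), the functions $\frac1t\sum_{j\le t}\phi(y_j,\cdot)-f$ are $4R$-Lipschitz on the ball $\|W\|\le R$. They tend to zero on a dense subset of this compact ball, and hence uniformly on it. So $g_t(W_t)-g(W_t)\to0$. ■

*Proposition 3:* Under A3, statements (ii)–(iv) hold.

*Proof:* Let $W_\infty$ be an accumulation point of $\{W_t\}$. It lies in $\mathcal W$, so it is nonsingular, and $g(W_\infty)=g^*$ by continuity. This is (iii).

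Put $\psi(Z)=R^2\|Z-I\|^2+\frac\lambda2\Phi(Z)$. Since $\|S_t\|\le R^2$, (14) and (11) give, for each nonsingular $Z$,
$$g(ZW_t)\le r_t+\psi(Z)-N_t(ZW_t).$$
Passing to the limit along a subsequence that converges to $W_\infty$, we obtain
$$g(ZW_\infty)\le g(W_\infty)+\psi(Z).$$
Thus the differentiable functions $\psi(Z)$ and $\psi(Z)-g(ZW_\infty)$ are both minimized at $Z=I$. The gradient of their difference at $I$, which is $\nabla g(W_\infty)W_\infty^T$, must vanish. Hence $\nabla g(W_\infty)=0$, proving (ii).

By compactness of $\mathcal W$, every subsequence of $\{W_t\}$ has a further subsequence that converges to a stationary point. Together with the continuity of $\nabla g$, this gives (iv). ■

For the mini-batch algorithm, set $y_t=Y_t/\sqrt M$ and $x_t=X_t/\sqrt M$, which are now $n\times M$ matrices. Then $\|y_t\|=1$, and the algorithm is (1) with $H_s$ acting on columns. The functions $q_t$ and $\phi(y_t,\cdot)$ become averages of $M$ single-signal terms. So (4)–(6) and the coefficient bounds in Lemma 3 still hold, and $g$ is unchanged. The proofs above and in Appendix C therefore apply as written. Theorem 1 is proved.

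## V. Conclusions

The convergence theorem for online sparsifying transform learning follows from the identity (11) and the two-sided inequality (16). The identity supplies the quadratic growth that strong convexity provides in online dictionary learning. The inequality reduces the stochastic analysis to a statement about one real sequence. The argument also shows that the singular value gaps assumed in [1] are unnecessary.

## Appendix A: Useful Theorems

The following facts can be found in [14, Chapter 12].

*Fact 1 (Strong law):* The running averages of independent, identically distributed, integrable random variables converge almost surely to their mean.

*Fact 2 (Martingale convergence):* If $\{d_t\}$ is a real martingale difference sequence with $\sum_t\mathbb E[d_t^2]<\infty$, then $\sum_td_t$ converges almost surely.

*Fact 3 (Kronecker's lemma):* If $0<b_t\uparrow\infty$ and the real series $\sum_t\xi_t/b_t$ converges, then $\sum_{j\le t}\xi_j=o(b_t)$.

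## Appendix B: Differentiability of the Expected Cost

The observation below that ties have probability zero is also the one used in [1].

*Lemma 4:* Under A4, $g$ is continuously differentiable on the nonsingular matrices.

*Proof:* It suffices to treat $f$. Let $W$ be nonsingular with rows $w_i$. For $i\ne j$ we have $w_i\pm w_j\ne0$, so the event $(w_i\pm w_j)y=0$ has probability zero. For almost every $y$, the entries of $Wy$ therefore have distinct magnitudes.

For such $y$, the minimizing set $J$ in (2) is unique and stays the same near $W$. So $\phi(y,\cdot)$ is a quadratic polynomial near $W$, with gradient $2(Wy-H_s(Wy))y^T$. The difference quotients are locally bounded uniformly in $y$ by (5), and this gradient has norm at most $2\|W\|$. Dominated convergence shows that $f$ is differentiable, that $\nabla f(W)=2\,\mathbb E_y[(Wy-H_s(Wy))y^T]$, and that $\nabla f$ is continuous at $W$. ■

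## Appendix C: Boundedness for Small Weights

*Lemma 5:* Under A1, A2, and A4, $R<\infty$ almost surely for every $\lambda>0$.

*Proof:* Applying $2\langle x,z\rangle\le\|x\|^2+\|z\|^2$ in (10) gives
$$2\lambda\|W_t\|^2+\frac1t\sum_{j=1}^t\|W_ty_j\|^2\le n\lambda+\frac1t\sum_{j=1}^t\|x_j\|^2.\tag{17}$$
Let $h(W)=\lambda\|W\|^2+\mathbb E_y\|Wy\|^2$ and $B_t=\max_{j<t}h(W_j)$. Then $\mathbb E_y\|Wy\|^2\le h(W)/(1+\lambda)$ and $\rho_t\le1+B_t/\lambda$.

By Fact 1, almost surely $\|\frac1t\sum_{j\le t}y_jy_j^T-\mathbb E[yy^T]\|\le\lambda$ for all large $t$. The left side of (17) is then at least $h(W_t)$. On the right side, $\|x_j\|^2=q_j(0)$, and $\bar q_j(0)\le\mathbb E_y\|W_{j-1}y\|^2\le B_t/(1+\lambda)$ for $j\le t$. Hence
$$h(W_t)\le n\lambda+\frac{B_t}{1+\lambda}+N_t(0).$$

Lemma 3, whose proof did not assume boundedness, gives $N_t(0)=o(1+B_t)$ almost surely. Fix $\theta$ with $1/(1+\lambda)<\theta<1$. For all large $t$ we obtain $h(W_t)\le n\lambda+1+\theta B_t$, and therefore
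$$B_{t+1}\le\max\Big\{B_t,\ \frac{n\lambda+1}{1-\theta}\Big\}.$$
So $\{B_t\}$ is bounded, and so is $\{W_t\}$. ■
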